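# Pan-private Algorithms: How Much Memory Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of updates changes the totals $a_1,\dots,a_m$ of $m$ users. An algorithm is *pan-private* if it stays differentially private against an intruder who reads its memory once. Mir, Muthukrishnan, Nikolov and Wright observed that their most accurate pan-private algorithms used little memory, and asked whether more memory can buy accuracy.

We answer this question for every statistic $\sum_i g(|a_i|)$ on turnstile streams. For given relative and additive errors, a linear program determines the memory that is necessary and sufficient. For constant $\epsilon$, the bounds match up to polylogarithmic factors in memory and additive error, and a factor 4 in relative error. Noisy linear sketches attain them.

It follows that every count that can be estimated pan-privately with small relative error and polylogarithmic additive error can be so estimated in polylogarithmic memory. At larger errors memory helps exponentially: an explicit count needs $O(\log m)$ bits under differential privacy and $\tilde\Theta(m)$ bits under pan-privacy. We also find the trade-off for all cropped frequency moments, and show that on any robust statistical task an $s$-bit pan-private algorithm can be replaced by randomized response on $\mathrm{poly}(s)$ users.

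## 1 Introduction

A log is read one entry at a time. The entry $(i,d)$ adds an integer $d$ to the total $a_i$ of user $i\in[m]$. For instance, $d$ may be a deposit or a withdrawal, and $a_i$ a balance. Many summaries of such a log are *frequency statistics* $G(\mathbf a)=\sum_i g(|a_i|)$. Examples are:

- the *distinct count*, where $g(v)=1$ for all $v\ne0$;
- other *counts*, where $g$ is $0/1$-valued, such as the number of totals above a threshold;
- the *cropped moments* $T_k(\tau)$, where $g(v)=\min\{v^k,\tau\}$.

Differential privacy [8] protects the users from someone who sees the estimate. Pan-privacy, due to Dwork et al. [9], also protects them from someone who sees the memory at one moment.

Mir et al. [16] introduced sketches to this model. They proved that a purely additive estimate of the distinct count has error $\Omega(\sqrt m)$ however much memory is used. Later lower bounds [15, 1, 5] likewise hold for unlimited memory, so they do not tell us what memory is worth. Without privacy, the frequency statistics that have small-space algorithms are largely classified [4, 3]. Ordinary differential privacy is known to cost memory for a problem built from cryptographic assumptions [6], and for promise problems under continual release [11].

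This leaves two questions from [16], which we ask for all frequency statistics at once.

- Can a pan-private algorithm gain accuracy from a large memory? If so, why did small memory suffice for the distinct count?
- How much of the power of pan-private algorithms do sketches and samples capture?

**Our Contributions.** Scale $g$ to take values in $[0,1]$, and ask for error $\alpha G+\beta$. In this summary $\epsilon$ is a constant.

- *All frequency statistics.* We write $g$ approximately as a signed sum of functions $1-\cos\theta v$, each measured to its own precision. Let $R$ be the highest precision that this requires. Then about $R^2$ bits are sufficient (Theorem 1) and necessary (Theorem 2). The lower bound applies to arbitrary algorithms and to approximate privacy.
- *When memory does not help.* Suppose a count has a pan-private algorithm with additive error $\beta$ and unlimited memory. Then it has one whose additive error and memory are both polynomial in $\beta$, up to logarithms (Theorem 3). The same holds for any statistic that can be estimated at all cropping levels.
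- *When memory helps.* For an explicit count, error $m/4$ takes $O(\log m)$ bits with differential privacy and $\tilde\Theta(m)$ bits with pan-privacy, even without deletions (Theorem 4).
- *Cropped moments.* For $k\le2$, polylogarithmic $\beta$ and memory suffice. For $k>2$ and large $\tau$, the least possible $\beta$ is $\tilde\Theta(m^{(k-2)/(2k-2)})$, and above that value the optimal memory is $\tilde\Theta((m/\beta)^{2-4/k})$ (Theorem 5). This exponent is twice the exponent $1-2/k$ of non-private moment estimation [2, 14].
- *Arbitrary tasks.* For statistical tasks that tolerate outliers, an algorithm with $s$ bits gains nothing from having more than $\mathrm{poly}(s)$ users (Theorem 6).

Some comments on the origin of the techniques. (1) Sketching through cosine decompositions, including signed ones, is due to Wang [21] and Pettie and Wang [19] in the non-private setting. Noisy sketches for the distinct count appear in [16, 18]. Our algorithm combines these ideas, and the main new result is the converse. (2) Our key lemma is a data processing inequality. Its closest relatives are the bound of Hadar et al. [12] for estimating a binary or Gaussian correlation from few bits, and the bounds of Duchi et al. [7] for local privacy. It uses privacy and memory together, and Theorem 4 shows that neither constraint alone would do. (3) Edmonds et al. [10] earlier obtained hard distributions for privacy from the dual of a convex program.

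**Map.** Section 2 fixes the model. Section 3 proves the characterization, and Section 4 applies it to counts. Section 5 treats cropped moments and general tasks.

## 2 Preliminaries

### 2.1 Definitions and Notation

An *update* is a pair $(i,d)\in[m]\times\mathbb Z$, and $a_i$ is the sum of the updates to $i$. In the *turnstile* model updates and totals have either sign. In the *cash register* model updates are nonnegative. We use the turnstile model unless we say otherwise.

Fix $g:\{0,\dots,Z\}\to[0,1]$ with $g(0)=0$. An algorithm is *$(\alpha,\beta)$-accurate* if, on every stream whose final totals satisfy $|a_i|\le Z$, its output is within $\alpha G(\mathbf a)+\beta$ of $G(\mathbf a)$ with probability at least $2/3$. Intermediate totals may exceed $Z$. Our lower bounds need them only up to
$$q=100mZ.$$

*Memory* is the number $s\ge1$ of bits kept between updates. The program may depend on $g$ and the parameters, and is not charged. The lower bounds also allow a free public random string, which we regard as part of the state. The notation $\tilde O$ hides powers of $\log(mZ)$. Throughout, $m\ge 2$ and $m^{-1/2}\le\epsilon\le1$.

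### 2.2 Differential Privacy

Two distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and likewise with $P$ and $P'$ exchanged. A randomized map is *$(\epsilon,\delta)$-differentially private* if changing one user's data gives close output distributions. We omit $\delta$ when it is $0$.

If one user can change a vector by at most $\Delta$ in $\ell_1$, then adding independent Laplace noise $\mathrm{Lap}(\Delta/\epsilon)$ to each entry is $\epsilon$-differentially private [8].

### 2.3 Pan-privacy

An intrusion splits a stream into a prefix and a suffix. Two split streams are *neighbors* if they become identical when all updates of some one user are erased. Moving updates from one ID to another, as in [16], amounts to two such steps.

**Definition 1** ([9]). An algorithm is *$(\epsilon,\delta)$-pan-private* if the pair consisting of its state after the prefix and its final output has $(\epsilon,\delta)$-close distributions on neighbors.

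## 3 Frequency Statistic Estimation

### 3.1 Prior Approach in Streaming Algorithms

Call a function $\phi$ *basic* if $\phi(v)=\mathbb E[1-\cos\theta v]$ for some symmetric real random variable $\theta$. Basic functions take values in $[0,2]$ and are closed under convex combinations.

If each user receives an independent copy $\theta_i$ of $\theta$, then
$$\mathbb E\cos\Big(\sum_i\theta_ia_i\Big)=\prod_i(1-\phi(a_i)).$$
After subsampling, about $r^2$ such projections estimate $\sum_i\phi(a_i)$ with relative error $1/r$ [19, 21]. We will see that privacy adds an error of about $r/\epsilon^2$. The following definition accounts for both errors.

**Definition 2.** An *$(\alpha,\beta,R)$-decomposition* of $g$ consists of finitely many basic functions $\phi_j$, real coefficients $c_j$ and precisions $r_j\in[1,R]$ such that
$$\Big|g(v)-\sum_jc_j\phi_j(v)\Big|+\sum_j\frac{|c_j|\phi_j(v)}{r_j}\le\alpha g(v)+\frac\beta m\qquad(1\le v\le Z),\tag{1}$$
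$$\sum_j|c_j|r_j\le\epsilon^2\beta.\tag{2}$$

The proof of Theorem 2 uses only integer precisions and the functions $1-\cos(2\pi tv/q)$ for integers $t$. With these choices, finding a decomposition is a linear program of size $\mathrm{poly}(m,Z,R)$.

### 3.2 Pan-Private Algorithm

**Theorem 1.** *If $g$ has an $(\alpha,\beta,R)$-decomposition, then there is an $\epsilon$-pan-private, $(\alpha,O(\beta\log^3m))$-accurate algorithm with $\tilde O(R^2/\epsilon^2)$ bits of memory.*

We first simplify the decomposition. By (2), the terms with $r_j>m$ contribute at most $2\beta/m$ at each $v$, and we discard them. Round the other $r_j$ up to powers of two, and merge terms with the same sign and precision. This changes $\beta$ and $R$ by constant factors and leaves $J=O(\log m)$ terms.

Put $H=\lceil\log_2 8m\rceil$ and $k_j=\lceil CJHr_j^2/\epsilon^2\rceil$, where $C$ is a large constant. Let $\mathcal N$ be the distribution on $\mathbb Z_q$ given by
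$$\mathcal N(n)=\frac1q\Big(1+\frac\epsilon6\cos\frac{2\pi n}q\Big).$$
Any two translates of $\mathcal N$ are $\epsilon/2$-close, and $\mathbb E_{n\sim\mathcal N}\,e^{2\pi\mathrm in/q}=\epsilon/12$.

**Algorithm 1.**

- Keep a counter $C_{j,l,b}\in\mathbb Z_q$ for each $j\in[J]$, $l\in[H]$ and $b\in[k_j]$. Initialize the counters independently from $\mathcal N$.
- Independently assign each user $i$ to at most one counter, choosing $(j,l,b)$ with probability $p_{j,l}=2^{-l}/(Jk_j)$. Draw $\theta$ from the distribution defining $\phi_j$. Let $t_i$ be the integer nearest to $q|\theta|/2\pi$, with a random sign.
- On update $(i,d)$, add $t_id$ to the counter of user $i$, if there is one.
- At query time compute, with fresh noise,
$$Y_{j,l}=\frac{12}{\epsilon k_j}\Big(\sum_b\cos\frac{2\pi C_{j,l,b}}q+\mathrm{Lap}(4/\epsilon)\Big).$$
- For each $j$, take the least $l$ with $Y_{j,l}\ge1/2$ and set $\tilde\Phi_j=-(\ln Y_{j,l})/p_{j,l}$. If there is no such $l$, set $\tilde\Phi_j=0$. Output $\sum_jc_j\tilde\Phi_j$.

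**Lemma 1.** *For every fixed choice of the assignments and the $t_i$, Algorithm 1 is $\epsilon$-pan-private.*

*Proof.* Changing one user's prefix translates at most one counter, so the states at the intrusion are $\epsilon/2$-close. Given that state, changing the user's suffix alters at most one final counter. This changes one cosine sum by at most 2, so the conditional output distributions are $\epsilon/2$-close. ∎

**Lemma 2.** *Let $\Phi_j=\sum_i\phi_j(a_i)$. With probability at least $0.9$, for all $j$,*
$$|\tilde\Phi_j-\Phi_j|\le\Phi_j/r_j+O(r_j\log^3m/\epsilon^2).$$

*Proof.* Fix $j$ and drop it from the notation. Rounding $\theta$ replaces $\phi$ by a basic function $\phi'$ with $|\phi'-\phi|\le\pi Z/q$ on $[-Z,Z]$. Hence $\Phi'=\sum_i\phi'(a_i)$ is within 1 of $\Phi$.

Fix a level $l$ with rate $p$, noting that $p\le1/4$. Let $\omega_b$ be $2\pi/q$ times counter $b$ without its noise. By independence and the random signs,
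$$\mathbb E\cos\omega_b=P_l:=\prod_i(1-p\phi'(a_i)).$$
For $b\ne b'$, the same calculation applied to $\omega_b\pm\omega_{b'}$ gives
$$\mathbb E[\cos\omega_b\cos\omega_{b'}]=\prod_i(1-2p\phi'(a_i))\le P_l^2 .$$
The counter noise multiplies these two expectations by $\epsilon/12$ and $(\epsilon/12)^2$. So the noisy cosines have nonpositive covariances, and
$$\mathbb EY_l=P_l,\qquad\operatorname{Var}Y_l\le\frac{144}{\epsilon^2k^2}\Big(k+\frac{32}{\epsilon^2}\Big)\le\frac{288}{\epsilon^2k}.$$
By Chebyshev's inequality and a union bound, with probability $0.9$ we have $|Y_l-P_l|\le1/(100r)$ for all terms and levels. Assume this event. Since $P_H\ge3/4$, some level $l$ is selected. Let $p$ now denote its rate.

We have $P_l\ge0.49$, and so $p\Phi'\le-\ln P_l<1$. The inequality $x\le-\ln(1-x)\le x+x^2$ on $[0,1/2]$ shows that $-(\ln P_l)/p$ is within $2p\Phi'<2$ of $\Phi'$. Therefore
$$|\tilde\Phi-\Phi'|\le2+\frac1{49rp}.$$
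If $l=1$, then $1/p=2Jk$, and the last term is $O(J^2Hr/\epsilon^2)$. If $l>1$, then $1-2p\Phi'\le P_{l-1}\le0.51$, and the last term is at most $\Phi'/r$. ∎

*Proof of Theorem 1.* Multiply the bounds of Lemma 2 by $|c_j|$ and add them. By (2), and by (1) summed over the users, the error is at most $\alpha G+O(\beta\log^3m)$. The counters occupy $w=\tilde O(R^2/\epsilon^2)$ bits.

It remains to store the assignments and the $t_i$, for which we follow Indyk [13]. One user's choices can be sampled from $O(\log q)$ bits, up to statistical distance $1/(100m)$. For fixed totals and noise, the final counters are computed by a program of space $O(w)$ that reads these $m$ blocks once, in order. Nisan's generator [17] fools all such programs to within $0.01$ using a seed of $O(w\log m)$ bits. We store the seed. The success probability remains above $2/3$, and Lemma 1 holds for every seed. ∎

### 3.3 Lower Bounds

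**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\alpha\le1$, $\alpha\beta\ge1$ and $\delta\le1/(100m)$. If some $(\epsilon,\delta)$-pan-private algorithm with $s$ bits is $(\alpha,\beta)$-accurate, then $g$ has a $(4\alpha,C\beta,C\sqrt s)$-decomposition. For unlimited memory, the conclusion holds with $s=m\ln q$.*

The condition $\alpha\beta\ge1$ can be arranged by adding $1/\alpha$ to $\beta$. A purely additive error $\beta\ge\sqrt m$ is covered by taking $\alpha=\beta/m$.

**What a Small Private State Can Distinguish.** We will feed the algorithm a random vector $X$, and then subtract $X-z$, so that the final totals are $z$. The next lemma bounds how fast the output can react to a change in the distribution of $z$.

Let $\Gamma$ be a finite abelian group. Sums over $\xi$ run over its nontrivial characters. For a signed measure $\pi$ on $\Gamma$, put $\hat\pi(\xi)=\sum_v\pi(v)\overline{\xi(v)}$. For a distribution $\pi$, put $D_\pi(\xi)=1-|\hat\pi(\xi)|^2$. For a real function $F$, put $\hat F(\xi)=\mathbb E_wF(w)\overline{\xi(w)}$, with $w$ uniform. Parseval's identity gives
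$$\mathbb E_w\operatorname{Var}_{v\sim\pi}F(w\pm v)=\sum_\xi D_\pi(\xi)|\hat F(\xi)|^2.\tag{3}$$

Let $\mathcal M$ be an $(\epsilon,\delta)$-differentially private map on $\Gamma^m$, with $\delta\le1/m$. Let $X$ be uniform, let $S=\mathcal M(X)$, and suppose that $I(S;X)\le s$ nats. For a test $h$ with values in $[0,1]$, define
$$A(\pi)=\mathbb E\,h(S,X-z),$$
where $z\sim\pi^m$ is independent of $(X,S)$. This is a polynomial in $\pi$. We write $\partial_\zeta A$ for its derivative in the direction $\zeta$.

**Lemma 3.** *For every distribution $\rho$ on $\Gamma$ there are weights $\nu(\xi)\ge0$ with*
$$\sum_\xi\nu(\xi)\le2\epsilon^2,\qquad m\sum_\xi\nu(\xi)D_\rho(\xi)\le11s,\tag{4}$$
*such that the following holds. Let $h$ be any test, $\kappa$ any distribution, and $\zeta$ any signed measure of total mass zero. If $\pi=\rho*\kappa$ has $D_\pi>0$, then*
$$|\partial_\zeta A(\pi)|\le\frac32\Big(m\sum_\xi\nu(\xi)\frac{|\hat\zeta(\xi)|^2}{D_\pi(\xi)}\Big)^{1/2}+2m\delta\|\zeta\|_1.\tag{5}$$

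*Proof.* Let $f(x)$ be the density of the law of $\mathcal M(x)$ with respect to the law of $S$. We suppress the argument $S$ in $f$ and $h$. The symbol $\mathbb E_S$ integrates against the law of $S$, and $\mathbb E_x,\mathbb E_w$ are uniform averages over $\Gamma^m$. We write $ve_i$ for the vector with $v$ in coordinate $i$ and zeros elsewhere. The vector $u_{<i}$ is $u$ with coordinates $i,\dots,m$ set to zero, and $u_{>i}$ is defined similarly.

For $u\sim\rho^m$, put
$$f_i(w)=\mathbb E_uf(w+u_{<i}).$$
An *$i$-line* is obtained by fixing all coordinates except the $i$th. Let $\bar f_i(w)$ be the average of $f_i$ over the $i$-line through $w$. Let $F_i$ be $f_i$ clipped to the interval $[e^{-\epsilon}\bar f_i,e^\epsilon\bar f_i]$.

Closeness is preserved by mixtures, so $f_i(w)$ and $\bar f_i(w)$ are densities of $(\epsilon,\delta)$-close distributions. Hence
$$\mathbb E_S|f_i(w)-F_i(w)|\le2\delta\quad\text{for every }w.\tag{6}$$
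Taking Fourier coefficients along $i$-lines, and reading $0/0$ as $0$, define
$$\nu(\xi)=\frac1m\sum_i\mathbb E_S\mathbb E_w\frac{|\hat F_i(\xi)|^2}{\bar f_i}.$$

*The privacy bound.* On a line, $\sum_\xi|\hat F_i(\xi)|^2$ is the variance of $F_i$. This is at most $\bar f_i^2\sinh^2\epsilon\le2\epsilon^2\bar f_i^2$. Since $\mathbb E_S\bar f_i=1$, the first part of (4) follows.

*The memory bound.* If $y,y'\ge0$ have clipped values $b,b'$, then
$$(b-b')^2\le4e\bar f_i\,(\sqrt b-\sqrt{b'})^2\le4e\bar f_i\,(\sqrt y-\sqrt{y'})^2.$$
Note that $f_{i+1}(w)=\mathbb E_{v\sim\rho}f_i(w+ve_i)$. Apply (3) to $F_i$, and bound the variance by the mean squared distance from the clipped value of $f_{i+1}(w)$. This gives
$$m\sum_\xi\nu(\xi)D_\rho(\xi)\le4e\sum_i\mathbb E_w\mathbb E_{v\sim\rho}\mathbb E_S\Big(\sqrt{f_i(w+ve_i)}-\sqrt{f_{i+1}(w)}\Big)^2.$$
For densities, $\int(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. So the $i$th summand is at most $I_i-I_{i+1}$, where $I_i=\mathbb E_S\mathbb E_w[f_i\ln f_i]$. Now $I_1=I(S;X)\le s$ and $I_{m+1}\ge0$. The second part of (4) follows because $4e<11$.

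*The derivative.* Write $z=u+u'$, with $u'\sim\kappa^m$ independent of $u$, and put $h_i(w)=\mathbb E_{u',z}\,h(w-u'_{<i}-z_{>i})$. The product rule and the substitution $w=x-u_{<i}$ give
$$\partial_\zeta A(\pi)=\sum_i\mathbb E_S\mathbb E_w\Big[f_i(w)\sum_v\zeta(v)h_i(w-ve_i)\Big].$$
By (6), replacing each $f_i$ by $F_i$ costs at most $2m\delta\|\zeta\|_1$. After this replacement, the average of the bracket over an $i$-line is $\sum_\xi\overline{\hat F_i(\xi)}\,\hat\zeta(\xi)\hat h_i(\xi)$. The trivial character is absent because $\zeta$ has mass zero.

By Cauchy–Schwarz and (3), the resulting sum is at most
$$\Big(m\sum_\xi\nu(\xi)\frac{|\hat\zeta(\xi)|^2}{D_\pi(\xi)}\Big)^{1/2}\Big(\sum_i\mathbb E_S\mathbb E_w[\bar f_iV_i]\Big)^{1/2}$$
in absolute value, where $V_i(w)=\operatorname{Var}_{v\sim\pi}h_i(w-ve_i)\le1/4$. Since $\bar f_i\le eF_i$, inequality (6) gives
$$\sum_i\mathbb E_S\mathbb E_w[\bar f_iV_i]\le e\,\mathbb E_S\mathbb E_x\Big[f(x)\sum_i\mathbb E_uV_i(x-u_{<i})\Big]+\frac{em\delta}2.\tag{7}$$

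Fix $S$ and $x$. Let $T=h(x-z)$, and let
$$\Delta_i=\mathbb E[T\mid z_1,\dots,z_i]-\mathbb E[T\mid z_1,\dots,z_{i-1}].$$
We have $h_i(x-u_{<i}-z_ie_i)=\mathbb E[T\mid u_{<i},z_i]$. Subtracting its mean over $z_i$ leaves $\mathbb E[\Delta_i\mid u_{<i},z_i]$. By Jensen's inequality,
$$\sum_i\mathbb E_uV_i(x-u_{<i})\le\sum_i\mathbb E\Delta_i^2=\operatorname{Var}T\le\frac14.$$
Thus (7) is at most $3e/4<9/4$, which proves (5). ∎

**Lower Bounds from Duality.** If no decomposition exists, the dual program supplies two input distributions. They differ in the value of $G$, but Lemma 3 shows that the algorithm cannot tell them apart.

*Proof of Theorem 2.* Let $K=10^7$, and suppose that $g$ has no $(4\alpha,K^3\beta,K\sqrt s)$-decomposition.

*Step 1: the dual solution.* Identify the characters of $\mathbb Z_q$ with the frequencies $\theta\in(2\pi/q)\mathbb Z_q$. Consider the terms $\pm(1-\cos\theta v)$, one for each sign, frequency and integer precision $1\le r\le K\sqrt s$. Conditions (1) and (2) form an infeasible linear system in their nonnegative coefficients.

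Farkas' lemma gives multipliers $y^+(v),y^-(v)\ge0$ for the two sides of the absolute value in (1), and $t\ge0$ for (2). Put $\mu=y^++y^-$ and $\lambda=y^+-y^-$, so that $|\lambda|\le\mu$. Define
$$L(\theta)=\sum_v\mu(v)(1-\cos\theta v),\qquad\Lambda(\theta)=\sum_v\lambda(v)(1-\cos\theta v).$$
The multipliers satisfy
$$|\Lambda(\theta)|\le\frac{L(\theta)}r+tr\quad\text{for all }\theta,r,$$
$$\langle\lambda,g\rangle>4\alpha\langle\mu,g\rangle+K^3\beta\Big(\frac{\|\mu\|_1}m+\epsilon^2t\Big).$$
Rescale them so that $\max\{\|\mu\|_1/m,\ K^2\epsilon^2t\}=1$. Then
$$\langle\lambda,g\rangle>4\alpha\langle\mu,g\rangle+K\beta.\tag{8}$$
Put $L'=L+\epsilon^{-2}$. Choosing $r=\lfloor K\min\{\sqrt s,\epsilon\sqrt{L'}\}\rfloor$ gives $K|\Lambda|\le2L'/\sqrt s+3\sqrt{L'}/\epsilon$. Hence
$$\frac{\Lambda^2}{L'}\le\frac1{K^2}\Big(\frac{8L'}s+\frac{18}{\epsilon^2}\Big).\tag{9}$$

*Step 2: the inputs.* Let $\mathbf 1_v$ be the point mass at $v\in\mathbb Z_q$, and let $U$ be the uniform distribution. For $|y|\le1/2$ and $0\le\eta\le\eta_0=10^{-4}$, define
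$$\pi_{y,\eta}=\mathbf 1_0+\sum_{v=1}^Z\frac{\mu(v)+y\lambda(v)}{16m}(\mathbf 1_v+\mathbf 1_{-v}-2\cdot\mathbf 1_0)+\frac\eta{\epsilon^2m}(U-\mathbf 1_0).$$
This is a symmetric distribution with mass at least $1/2$ at zero, so its Fourier coefficients lie in $[0,1]$. As $|\Lambda|\le L$, at each nonzero frequency we have
$$mD_{\pi_{y,\eta}}\ge m(1-\hat\pi_{y,\eta})=\frac{L+y\Lambda}8+\frac\eta{\epsilon^2}\ge\eta L'.\tag{10}$$

Draw $X$ uniformly from $\{0,\dots,q-1\}^m$, draw $z\sim\pi_{y,\eta}^m$, and set $W=(X-z)\bmod q$. Feed the algorithm all the updates $(i,X_i)$, followed by all the updates $(i,-W_i)$.

The state $S$ between the two halves is an $(\epsilon,\delta)$-differentially private function of $X$, and $I(S;X)\le s$. With unlimited memory we still have $I(S;X)\le m\ln q$. The output is a randomized function of $(S,W)$.

Let $M=\langle\mu,g\rangle/8$, and let $A(y,\eta)$ be the probability that the output exceeds $M$. For $\eta>0$, we apply Lemma 3 with $\rho=\pi=\pi_{y,\eta}$.

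*Step 3: $A$ changes little.* The direction of change in $\eta$ has $|\hat\zeta|=1/(\epsilon^2m)$ and $\|\zeta\|_1\le2$. By (4), (5) and (10),
$$|\partial_\eta A|\le\tfrac32\sqrt{2/\eta}+4m\delta.$$
Integrating gives $|A(y,\eta_0)-A(y,0)|\le0.05$.

The direction of change in $y$ has $|\hat\zeta|=|\Lambda|/(8m)$ and $\|\zeta\|_1\le1/4$. At $\eta=\eta_0$, (4) and (10) give $\sum\nu L'\le11s/\eta_0$. With (9), we obtain
$$m\sum\nu\frac{|\hat\zeta|^2}{D_\pi}\le\frac1{64\eta_0}\sum\nu\frac{\Lambda^2}{L'}\le\frac{88/\eta_0+36}{64\eta_0K^2}\le\frac2{(\eta_0K)^2}.$$
Thus $|\partial_yA(y,\eta_0)|\le3/(\eta_0K)+m\delta/2\le0.01$. Going from $(-\frac12,0)$ to $(\frac12,0)$ by way of $\eta=\eta_0$, we conclude that
$$|A(\tfrac12,0)-A(-\tfrac12,0)|\le0.11.\tag{11}$$

*Step 4: accuracy contradicts (11).* Let $\eta=0$ and $y=\pm1/2$, and view $z$ as a vector in $[-Z,Z]^m$. The final totals equal $z$ except with probability $mZ/q=0.01$.

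Put $\Delta=\langle\lambda,g\rangle/16\le M/2$. The variable $G(z)$ is a sum of independent terms in $[0,1]$. It has mean $M\pm\Delta$, and hence variance at most $3M/2$. So with probability $0.99$ it is within $13\sqrt M$ of its mean. In that case, an accurate output differs from $M\pm\Delta$ by at most
$$\tfrac32\alpha M+26\sqrt M+\beta\le2\alpha M+339\beta<\Delta.$$
The first inequality uses $26\sqrt M\le26\sqrt{\alpha M\beta}\le\alpha M/2+338\beta$, and the second uses (8). Hence $A(\frac12,0)\ge\frac23-0.02$ and $A(-\frac12,0)\le\frac13+0.02$. This contradicts (11). ∎

## 4 Counts

### 4.1 When Memory Does Not Help

For $0<\tau\le1$, let $g_\tau=\min\{g/\tau,1\}$ be $g$ cropped at $\tau$ and rescaled. For a count, $g_\tau=g$ for all $\tau$, so the hypothesis below concerns $g$ alone.

**Theorem 3.** *Let $\alpha\le1/4$, $\alpha\beta\ge1$ and $\delta\le1/(100m)$. Suppose that each $g_\tau$ has an $(\epsilon,\delta)$-pan-private, $(\alpha,\beta)$-accurate algorithm with unlimited memory. Then $g$ has an $\epsilon$-pan-private, $(O(\alpha),\tilde O(\beta^8))$-accurate algorithm with $\tilde O(\beta^{10}/\epsilon^2)$ bits.*

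Discarding the terms of high precision causes an error that is uniformly small, but it need not be small relative to $g$. We repair this by cubing, and then recover $g$ by averaging over cropping levels.

*Proof.* Put $\alpha'=4\alpha$, $B=C\beta$, $\gamma=B/(\alpha'm)$ and $\ell=1+\ln m$. If $\gamma>1$, then $m=O(\beta^2)$ and we may output 0. So assume $\gamma\le1$. All inequalities between functions below are pointwise on $\{1,\dots,Z\}$.

Fix $\tau$ and let $w=g_\tau+\gamma\le2$. Theorem 2 gives $\psi=\sum_jc_j\phi_j$ with
$$|g_\tau-\psi|+\sum_j|c_j|\phi_j/r_j\le\alpha'w,\qquad\sum_j|c_j|r_j\le\epsilon^2B.$$
Let $\psi_\tau$ be the sum of the terms with $r_j\le R_0:=B^2\ell/\alpha'$, and let $E=|\psi-\psi_\tau|$. The second inequality gives $E\le\eta:=2B/R_0\le1$. The first gives
$$\sum_{r_j\le R_0}|c_j|\phi_j\le R_0\alpha'w\tag{12}$$
and $|\psi|\le2w$, so $E\le3R_0w$. Multiplying the two bounds on $E$ yields $E^2\le6Bw$. Therefore
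$$|\psi_\tau^3-g_\tau^3|\le3(\alpha'w+E)(2w+E)^2=O(\alpha'w^3+\eta Bw)=O(\alpha'w^3+\alpha'w/\ell).\tag{13}$$

Now let $\tau=1$ with probability $1/3$, and otherwise let $\tau$ be uniform in $\{1/m,2/m,\dots,1\}$. Direct integration shows that
$$\tfrac13g^3+\tfrac23\int_0^1g_\tau^3\,d\tau=g.$$
The integrand is nonincreasing in $\tau$, so $g-1/m\le\mathbb Eg_\tau^3\le g$. Also $\mathbb Eg_\tau\le g\,\mathbb E[1/\tau]\le\ell g$. Hence $\mathbb Ew^3\le4(g+\gamma)$ and $\mathbb Ew\le\ell(g+\gamma)$. Since $\alpha'\gamma\ge1/m$, (13) gives
$$|\mathbb E\psi_\tau^3-g|=O(\alpha'(g+\gamma)).$$

It remains to express $\mathbb E\psi_\tau^3$ through basic functions. For basic $\phi_1,\phi_2,\phi_3$,
$$\phi_1\phi_2\phi_3=\sum_{\emptyset\ne T\subseteq\{1,2,3\}}(-1)^{|T|+1}\phi_T,\qquad\phi_T=1-\prod_{j\in T}(1-\phi_j).$$
Each $\phi_T$ is basic, as we see by adding independent frequencies. Moreover $\phi_T\le\phi_1+\phi_2+\phi_3$, because $1-xy\le(1-x)+(1-y)$ for $x,y\in[-1,1]$.

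Expand $\mathbb E\psi_\tau^3$ in this way as $\sum c'\phi'$. Then $\sum|c'|\le7\epsilon^2B^3$, and by (12),
$$\sum|c'|\phi'\le21B^2R_0\alpha'\,\mathbb Ew\le21B^4\ell^2(g+\gamma).$$
Give every term the precision $R=B^4\ell^2/\alpha'$. The result is an $(O(\alpha),O(B^3R),R)$-decomposition of $g$. Since $1/\alpha\le\beta$, we have $R=\tilde O(\beta^5)$, and Theorem 1 finishes the proof. ∎

In the contrapositive, Theorem 3 turns streaming lower bounds into privacy lower bounds. Let $Z=\mathrm{poly}(m)$, and let $\alpha$ and $\epsilon$ be constants. Suppose that a count needs $m^{\Omega(1)}$ bits *without privacy* at accuracy $(O(\alpha),m^{\Omega(1)})$. Then at relative error $\alpha$, its pan-private additive error is $m^{\Omega(1)}$ with *any* amount of memory.

### 4.2 When Memory Helps

Let $p\ge101$ be a prime with $p\equiv1\pmod4$, and let $Z=2p$. Let $g(v)=1$ if $v$ is a nonzero square modulo $p$, and $g(v)=0$ otherwise.

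**Theorem 4.** *Suppose $p\le c\epsilon^2m/\log^6m$, for a small absolute constant $c>0$. For estimating this count to within $m/4$:*

1. *$O(\epsilon^{-1}\log m)$ bits suffice with $\epsilon$-differential privacy;*
2. *$\tilde O(p/\epsilon^2)$ bits suffice with $\epsilon$-pan-privacy;*
3. *$p/2000$ bits are necessary with $(\epsilon,1/(100m))$-pan-privacy, even in the cash register model.*

*Proof.* (1) Sample $O(1/\epsilon)$ distinct users and keep their totals modulo $p$. At the end, add $\mathrm{Lap}(1/\epsilon)$ to the count in the sample and rescale.

(2) The function $g$ is even and $p$-periodic, and $g(0)=0$. So $g(v)=-\sum_t\hat g(t)(1-\cos(2\pi tv/p))$, and $\sum_t|\hat g(t)|\le\sqrt p$ by Parseval. For $\sqrt{2pm}/\epsilon\le\beta\le m$, giving each term the precision $R=2\sqrt p\,m/\beta$ yields a $(0,\beta,R)$-decomposition. Apply Theorem 1 with $\beta$ a small constant times $m/\log^3m$.

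(3) Let $\chi$ be the Legendre symbol, and put $\pi_y(v)=(1+y\chi(v))/p$ on $\mathbb Z_p$, for $|y|\le1$. Draw $X$ uniformly from $\{0,\dots,p-1\}^m$ and draw $z\sim\pi_y^m$. Feed in all updates $(i,X_i)$ and then all updates $(i,(z_i-X_i)\bmod p)$. These are nonnegative, and $a_i\equiv z_i\pmod p$. Let $A(y)$ be the probability that the output exceeds $m/4$.

At $y=-1$ the count is zero. At $y=1$ it exceeds $m/2$ except with probability $2/p$, by Markov's inequality. Thus $A(1)-A(-1)\ge0.31$.

Quadratic Gauss sums have absolute value $\sqrt p$. Hence the direction $\zeta=\chi/p$ has $|\hat\zeta|^2=1/p$, and $D_{\pi_y}\ge0.99$. Lemma 3 with $\rho=\pi_y$ gives $|A'(y)|\le6\sqrt{s/p}+0.02$. Therefore $12\sqrt{s/p}\ge0.27$, and $s\ge p/2000$. ∎

For constant $\epsilon$ and the largest admissible $p$, the gap is $O(\log m)$ against $\tilde\Theta(m)$ bits.

The example also shows that two of our hypotheses are needed. First, storing 16 random users in the clear is $(0,16/m)$-pan-private and has error $m/4$. So the bound on $\delta$ is optimal up to a constant. Second, take $p\approx\sqrt m$ and replace $g$ by $g/\sqrt{pm}$. The decomposition in part 2 then gives polylogarithmic additive error, while part 3 forces $\Omega(\sqrt m)$ bits. So the cropping hypothesis of Theorem 3 cannot be dropped for real-valued $g$.

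## 5 Extensions

### 5.1 Cropped Moments

Fix $k>0$ and $0<\alpha\le1/8$. Constants in this subsection depend on both. Let $\tau=d^k$ for an integer $1\le d\le Z$, and let $g(v)=\min\{(v/d)^k,1\}$. Accuracy $(\alpha,\beta)$ for $g$ means error $\alpha T_k(\tau)+\beta\tau$ for $T_k(\tau)$.

**Theorem 5.** *Let $1/\alpha\le\beta\le cm$, for a small constant $c>0$, and put*
$$N=\min\{d,(m/\beta)^{1/k}\},\qquad Q=N^{\max\{k-2,0\}}.$$
*Every $(\epsilon,1/(100m))$-pan-private, $(\alpha,\beta)$-accurate algorithm has $\beta=\Omega(Q/\epsilon^2)$ and uses $\Omega(Q^2)$ bits. Conversely, if $\beta$ exceeds a large constant times $Q/\epsilon^2$, then accuracy $(\alpha,\tilde O(\beta))$ is achievable $\epsilon$-pan-privately with $\tilde O(Q^2/\epsilon^2)$ bits.*

*Proof.* For the lower bounds, take the decomposition given by Theorem 2. Let $n=\lfloor N\rfloor$ if $k>2$, and $n=1$ otherwise. Put $u=\lfloor d/n\rfloor$ and $v=nu\in[d/2,d]$.

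Both $g(u)$ and $\beta/m$ are at most $n^{-k}$, and every basic function satisfies $\phi(nu)\le n^2\phi(u)$. Applying (1) at $u$ and at $v$ gives, respectively,
$$\sum_j|c_j|\phi_j(v)/r_j=O(1/Q),\qquad\sum_j|c_j|\phi_j(v)=\Omega(1).$$
Thus some $r_j$ is $\Omega(Q)$, so $s=\Omega(Q^2)$. By Cauchy–Schwarz, (2) and $\phi_j\le2$, the square of the second sum is $O(\epsilon^2\beta/Q)$. Hence $\beta=\Omega(Q/\epsilon^2)$.

For the upper bound, smooth the corners of $\min\{|x|^k,1\}$ at $\pm1$. This gives an even function $h$ that approximates it with relative error $\alpha/2$. The function $1-h$ has compact support and is smooth except for the term $|x|^k$ at the origin.

Its Fourier transform $\sigma$ therefore satisfies $|\sigma(\omega)|=O((1+|\omega|)^{-1-k})$. To see this, write the singular part as $\sum_{j\ge0}2^{-jk}b(2^jx)$ for a smooth compactly supported $b$, and transform each term. For $k=2$ there is no singularity, and $\sigma$ decays faster than any power. With $\sigma$ suitably normalized,
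$$h(x)=\int\sigma(\omega)(1-\cos\omega x)\,d\omega,\qquad\int|\sigma(\omega)|(1-\cos\omega x)\,d\omega=O\big(\min\{1,|x|^{\min\{k,2\}}\}\big).$$

At $x=v/d$, the last quantity is $O(Q(g(v)+\beta/m))$. This is immediate for $k\le2$ or $x\ge1$. For $k>2$ and $1/N\le x\le1$, use $x^2\le Qx^k$. For $k>2$ and $0<x<1/N$, we must have $N<d$, and so $x^2\le N^{-2}=Q\beta/m$.

The positive and negative parts of $\sigma$ define two basic functions of $v$, with coefficients $O(1)$. Give both a precision equal to a large constant times $Q$. Then (1) and (2) hold, and Theorem 1 applies. ∎

### 5.2 Arbitrary Statistical Tasks

Lemma 3 is not restricted to sums. Let updates and totals lie in any finite abelian group $\Gamma$. A *task* specifies a set of acceptable answers for each distribution $\kappa$ on $\Gamma$. Testing, learning and clustering problems all have this form.

An algorithm solves the task *$\gamma$-robustly* if its answer is acceptable for $\kappa$ with probability at least $0.9$ whenever the totals are drawn independently from a distribution within statistical distance $\gamma$ of $\kappa$. The stream that produces the totals may be arbitrary.

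**Theorem 6.** *Suppose that an $(\epsilon,1/(100m))$-pan-private algorithm with $s$ bits solves a task $\gamma$-robustly on $m$ users, where $m$ may be arbitrarily large. Then an $\epsilon$-pan-private algorithm finds an acceptable answer with probability $0.8$ from*
$$n=O\big(s^3\log|\Gamma|/(\gamma^6\epsilon^4)\big)$$
*users drawn from $\kappa$. It keeps one independently randomized counter per user.*

The proof uses random Fourier features [20] and Maurey's sampling argument.

*Proof.* Feed the given algorithm a uniform $X\in\Gamma^m$ and then $-(X-z)$. Apply Lemma 3 with $\rho=(1-\gamma)\mathbf 1_0+\gamma U$. For every $\kappa$ we have $D_{\rho*\kappa}\ge\gamma$, and in particular $m\sum\nu\le11s/\gamma$.

Let $\bar\nu$ be $\nu$ normalized to a distribution, or any distribution if $\nu=0$. Define
$$d(\kappa,\kappa')^2=\mathbb E_{\xi\sim\bar\nu}|\hat\kappa(\xi)-\hat\kappa'(\xi)|^2 .$$
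Integrate (5) along the segment from $\rho*\kappa$ to $\rho*\kappa'$. The outputs on these two input distributions have statistical distance at most
$$5\sqrt s\,d(\kappa,\kappa')/\gamma+0.04.\tag{14}$$

Let $k=\lceil3\cdot10^5s/\gamma^2\rceil$, and let $\mathcal K$ be the set of empirical distributions of $k$ points of $\Gamma$. The empirical distribution of $k$ samples from $\kappa$ has expected squared distance at most $1/k$ from $\kappa$. So some member of $\mathcal K$ is this close.

The new algorithm draws a character $\xi_i\sim\bar\nu$ for each of its $n$ users. It tracks the phase of $\xi_i(a_i)$ in a counter $C_i$ modulo $3|\Gamma|$. It adds noise from $\mathcal N$, taken with this modulus, once at the start and once at the end. As in Lemma 1, this is $\epsilon$-pan-private. The variable
$$Y_i=(12/\epsilon)^2e^{-2\pi\mathrm iC_i/(3|\Gamma|)}$$
satisfies $\mathbb E[Y_i\mid\xi_i]=\hat\kappa(\xi_i)$. The algorithm chooses $\kappa'\in\mathcal K$ to minimize
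$$\frac1n\sum_i\Big(|\hat\kappa'(\xi_i)|^2-2\operatorname{Re}\big(Y_i\overline{\hat\kappa'(\xi_i)}\big)\Big).$$

For fixed $\kappa'$, the summands are independent and of size $O(\epsilon^{-2})$. Their mean is $d(\kappa,\kappa')^2$, up to a term that does not depend on $\kappa'$. By Hoeffding's inequality and $|\mathcal K|\le|\Gamma|^k$, with probability $0.99$ all these averages are within $1/k$ of their means. The minimizer then has $d(\kappa,\kappa')^2\le3/k$.

Finally, simulate the given algorithm on a synthetic stream of the above form, with totals drawn from $\rho*\kappa'$. Since $\rho*\kappa$ is within $\gamma$ of $\kappa$, (14) shows that the answer is acceptable with probability at least $0.9-0.06-0.01>0.8$. ∎

## 6 Concluding Remarks

For frequency statistics on turnstile streams, noisy sketches attain the whole trade-off between memory and accuracy, up to the factors in Theorems 1 and 2. The small memory that Mir et al. observed for the distinct count is shared by every count with polylogarithmic additive error. At larger errors, pan-privacy can require nearly linear memory for a problem that a constant-size sample would otherwise solve.

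Three gaps remain. Our memory bounds differ by a factor $1/\epsilon^2$ beyond the logarithms. The powers of $\beta$ in Theorem 3 are probably not optimal. Finally, Theorem 2 uses deletions and totals of both signs, and we leave open the corresponding characterization for the cash register model.
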